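# Linear Time-Optimal Null Control in Polynomially Many Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-optimal steering to the origin is studied for linear autonomous systems with box constraints on the controls, given an upper bound $T$ for the optimal time. The sign function in the maximum principle is replaced by an operator which is nonlocal in time, is given explicitly by Pfaffians, and makes the shooting problem self-concordant. Newton continuation from the zero adjoint then produces an admissible control whose duration is within $2\delta$ of the optimum. If integrals are evaluated exactly, the number of steps is polynomial in the dimensions, in $T$ times the spectral radius, and in $\ln(T/\delta)$. Normality, strict transversality and condition numbers play no role. In contrast, for one fixed system with four states, following the path of any continuous, odd, monotone pointwise regularization in the maximum norm takes at least a multiple of $\delta^{-1/4}$ steps.

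# 1 Introduction

The subject of this paper is the number of Newton steps needed to solve a linear time-optimal control problem when nothing is known about its switching structure. The theory of these problems is classical [HL]. Convergent algorithms go back to the approach of [Ne], and a recent account is given in [BM].

Ito and Kunisch [IK] replaced the sign function in the optimality system by a ramp. Under four hypotheses they proved that a semi-smooth Newton method for the resulting system converges locally superlinearly. In their computations, continuation in the regularization parameter found the switching structure. They leave open how to steer the continuation and how many steps it takes, and they compare the ramp with a smoother regularization experimentally. We show that there is a regularization for which the whole continuation has an a priori polynomial bound, for every linear autonomous system with the origin as target.

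This regularization is constructed in section 2. The control is the mean of a random bang-bang control whose switching times repel each other. We compute this mean in closed form from two stable linear differential equations and a small skew-symmetric matrix.

Section 3 contains the bounds. Let $n$ and $m$ be the numbers of states and inputs, and let $\alpha$ and $\omega$ bound the moduli of the real and imaginary parts of the eigenvalues. The relevant parameter is a number $N\le mn(1+\omega T/\pi)$, essentially the classical bound on the number of switchings. For a fixed horizon, the least control amplitude is found to relative accuracy $\eta$ in $13\sqrt N\ln(80N/\eta)$ Newton steps. The time-optimal problem is solved to accuracy $2\delta$ in
$$O\big(N(\alpha T+n\ln(2T/\delta))\big)$$
Newton steps and scalar searches. For self-adjoint parabolic systems with finitely many inputs and a ball as target, we obtain a bound that is independent of the state dimension. All counts assume exact integration, and no numerical tests are reported.

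Section 4 shows that pointwise regularizations behave differently. In a fixed example their paths cannot be followed in the maximum norm with fewer than a multiple of $\delta^{-1/4}$ steps, whereas ours needs $O(\ln(1/\delta))$. This does not exclude fast methods which skip parts of those paths.

We next relate the results to other approaches. Path-following methods in function space are analyzed in [HK, We, UU], with constants that depend on the problem. We are not aware of a bound of the above kind for them. After discretization with $M$ control variables, every self-concordant barrier for the box has parameter at least $M$ [NN, Proposition 2.3.6]. The weighted path-following method of [LS] reduces the dependence on $M$ to powers of $\ln M$. Cutting plane methods [Va] already have polynomial complexity here, with a number of iterations per horizon of order $n$ times a logarithm. Our contribution concerns Newton's method for the undiscretized optimality system. For real spectrum it replaces the factor $n$ by $\sqrt{mn}$, at a higher cost per step.

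Two earlier ideas are essential. Bubeck and Eldan [BE] proved that the logarithmic Laplace transform of any convex body is self-concordant; for a general body they propose to evaluate it by sampling. Faybusovich [Fa] expressed the universal barrier of the cone of nonnegative functions in a Chebyshev system by a Pfaffian, using principal representations [KN] and de Bruijn's formula [dB]. We carry his idea over to the Laplace transform of a reachable set. Algorithm 1 below adapts the usual short-step scheme [NN]. To our knowledge the regularization with its explicit formula, the continuation in the horizon, and the lower bound are new.

# 2 The time-optimal problem and a nonlocal regularization

We consider
$$
(P)\qquad \min\ \tau\quad\text{subject to}\quad \dot x=Ax+Bu,\quad |u(t)|_{\ell^\infty}\le1,\quad x(0)=x_0,\quad x(\tau)=0,
$$
where $A\in\mathbb R^{n\times n}$, $B=(b_1,\dots,b_m)$ has nonzero columns, and $x_0\neq0$. Measurable controls satisfying the bound are called admissible. The optimal time is $\tau^*$. We assume:

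**(H)** The pair $(A,B)$ is controllable, and numbers $T,\delta>0$ with $\tau^*+\delta\le T$ are given.

Controllability can always be arranged by restriction to the controllable subspace, which contains $x_0$ whenever $\tau^*<\infty$. Let $\alpha=\max|\operatorname{Re}\lambda|$ and $\omega=\max|\operatorname{Im}\lambda|$, taken over the eigenvalues of $A$.

With $g_i(t)=-e^{-tA}b_i$ the terminal condition reads
$$\sum_{i=1}^m\int_0^\tau g_iu_i\,dt=x_0.\tag{2.1}$$
For admissible $u$ the left sides form a symmetric convex body $R(\tau)$ with support function
$$h_\tau(q)=\sum_i\int_0^\tau|q^\top g_i|\,dt .$$
By controllability and analyticity, $h_\tau(q)$ is strictly increasing in $\tau$ for $q\ne0$. Hence $x_0\in\operatorname{int}R(\tau)$ exactly when $\tau>\tau^*$.

The adjoint $p(t)=e^{-tA^\top}q$ has the switching functions $\psi_i=-b_i^\top p=q^\top g_i$, and the maximum principle requires $u_i=\operatorname{sign}\psi_i$. A pointwise regularization requires $u_i=\sigma(\psi_i/\varepsilon)$ instead. In [IK], $\sigma(s)=\max(-1,\min(1,s))$. The factor $1/\varepsilon$ can be absorbed in $q$, which leaves
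$$\sum_i\int_0^\tau g_i\,\sigma(q^\top g_i)\,dt=x_0 .\tag{2.2}$$
The transversality condition only links $\varepsilon$ to $\tau$. We therefore take $\tau\downarrow\tau^*$ as the path parameter and look for a substitute for $\sigma$ in (2.2).

A continuous curve $c:J\to\mathbb R^d$ on a compact interval is a *Chebyshev curve* if $\xi^\top c$ has fewer than $d$ zeros for every $\xi\neq0$. Equivalently, $\det(c(t_1),\dots,c(t_d))\ne0$ for distinct $t_j$. Let $V_i=\operatorname{span}\{b_i,Ab_i,\dots\}$ have dimension $n_i$. Write $g_i=L_ic_i$, where the columns of $L_i\in\mathbb R^{n\times n_i}$ are a basis of $V_i$. The next two lemmas are classical, see [KN] for the second. We include their short proofs.

**Lemma 2.1.** *If $\omega|J|<\pi$, then $c_i$ is a Chebyshev curve on $J$.*

*Proof.* For $\xi\neq0$ the function $\phi=\xi^\top c_i$ is analytic and nontrivial. It satisfies $\chi(D)\phi=0$, where $D=d/dt$ and $\chi$ is the characteristic polynomial of $-A|_{V_i}$. Let $t_J$ be the midpoint of $J$. For a pair of roots $\mu\pm\mathrm i\nu$, the function $w=e^{\mu t}\cos\nu(t-t_J)$ is positive on $J$, and
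$$(D-\mu)^2+\nu^2=(D-2\mu+\dot w/w)(D-\dot w/w).$$
Thus $\chi(D)=(D-a_{n_i})\cdots(D-a_1)$ with smooth real functions $a_j$.

Put $\phi_0=\phi$ and $\phi_j=(D-a_j)\phi_{j-1}$. If $\phi$ had $n_i$ zeros, Rolle's theorem applied to $\phi_{j-1}e^{-\int a_j}$ would give $n_i-j$ zeros of $\phi_j$. Since $\phi_{n_i}=0$, uniqueness for first order equations would give $\phi_{n_i-1}=\dots=\phi_0=0$, a contradiction. □

Fix a Chebyshev curve $c$ on $J=[a,b]$, and define
$$K=\Big\{\int_Jcv\,ds:\ |v|\le1\Big\},\qquad \mathcal S=\{\mathbf t:\ a<t_1<\dots<t_d<b\},$$
$$v_{\mathbf t}(s)=(-1)^{\#\{j:\,t_j<s\}},\qquad C(\mathbf t)=\det(c(t_1),\dots,c(t_d)).$$
The function $C$ has constant sign on $\mathcal S$.

**Lemma 2.2.** *The map $X(\mathbf t)=\int_Jcv_{\mathbf t}\,ds$ is a diffeomorphism of $\mathcal S$ onto $\operatorname{int}K$, and $|\det X'|=2^d|C|$.*

*Proof.* We first show the following.

(∗) Let $w$ be bounded and not a.e. zero. If $J$ splits into at most $d$ intervals on none of which $w$ changes sign, then $\int_Jcw\neq0$.

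After discarding and subdividing intervals, $w$ is supported on exactly $d$ such intervals $J_j$ and is nontrivial on each. The vectors $\int_{J_j}cw$ have determinant $\int_{J_1\times\dots\times J_d}C(\mathbf t)\prod_jw(t_j)\,d\mathbf t\neq0$. So their sum is nonzero.

Since $\partial X/\partial t_j=2(-1)^{j-1}c(t_j)$, the Jacobian is as stated, and $X(\mathcal S)$ is an open subset of $K$. Let $\mathbf t\ne\mathbf t'$ with $t_1\le t_1'$. Then $v_{\mathbf t}-v_{\mathbf t'}$ vanishes on $(a,t_1)$ and does not change sign on the other $d$ intervals determined by $\mathbf t$. By (∗), $X$ is injective.

If $\mathbf t\in\partial\mathcal S$, then $v_{\mathbf t}$ has at most $d-1$ sign changes. If $X(\mathbf t)$ were interior to $K$, it would equal $\int cv$ for some $v$ with $\|v\|_\infty<1$, and $v_{\mathbf t}-v$ would contradict (∗). Hence $X(\mathcal S)=X(\overline{\mathcal S})\cap\operatorname{int}K$ is both open and closed in the connected set $\operatorname{int}K$. □

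**Definition 2.1.** For $\psi\in L^2(J)$ let
$$Z[\psi]=2^d\int_{\mathcal S}\exp\Big(\int_J\psi v_{\mathbf t}\,ds\Big)|C(\mathbf t)|\,d\mathbf t .\tag{2.3}$$
Let $\mathbf t$ be random with density proportional to the integrand. The *regularized sign* of $\psi$ is the function $\Sigma(\psi)(s)=\mathbb E\,v_{\mathbf t}(s)$.

Thus $|\Sigma(\psi)|\le1$, and $\Sigma$ is the $L^2$-gradient of $\ln Z$. By Lemma 2.2,
$$Z[\xi^\top c]=\int_Ke^{\xi^\top y}\,dy.\tag{2.4}$$

We now remove the $d$-fold integral. Choose reference points $a\le z_1<\dots<z_l\le b$ with $l\equiv d \pmod 2$, and set $\bar v=v_{\mathbf z}$ and $\bar c=\bar vc$. Let $E$ be the antisymmetric kernel with
$$E(s,t)=\exp\Big(-2\int_s^t\psi\bar v\Big)\quad\text{for }s<t.$$
Let $w^\pm:J\to\mathbb R^d$ solve
$$\dot w^+=-2\psi\bar v\,w^++\bar c,\quad w^+(a)=0,\qquad -\dot w^-=-2\psi\bar v\,w^-+\bar c,\quad w^-(b)=0.\tag{2.5}$$
Then $w(t):=w^+(t)-w^-(t)=\int_JE(s,t)\bar c(s)\,ds$. Define the skew-symmetric matrix
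$$M=\begin{pmatrix}M_{11}&M_{12}\\-M_{12}^\top&M_{22}\end{pmatrix},\quad M_{11}=\int_Jw\bar c^\top dt,\quad M_{12}=(w(z_1),\dots,w(z_l)),\quad M_{22}=(E(z_j,z_k)).$$
Finally, extend $w^+(r)$ to $W^+(r)\in\mathbb R^{d+l}$ by the entries $E(z_j,r)\mathbf 1_{z_j<r}$, and extend $w^-(r)$ to $W^-(r)$ by the entries $E(r,z_j)\mathbf 1_{z_j>r}$.

**Theorem 2.1.** *For every choice of reference points,*
$$Z[\psi]=2^d\,e^{\int_J\psi\bar v}\sqrt{\det M},\qquad \Sigma(\psi)=\bar v\,\big(1-2(W^-)^\top M^{-1}W^+\big)\quad\text{a.e.}\tag{2.6}$$
*If $\psi=\xi^\top c$ with $\xi\ne0$, one can choose $l\le d$ and $\bar v=\operatorname{sign}\psi$. In this case $|E|\le1$ and*
$$e^{-1}(1+\|\psi\|_{L^1})^{-d}\operatorname{vol}K\ \le\ 2^d\sqrt{\det M}\ \le\ \operatorname{vol}K.\tag{2.7}$$

*Proof.* For $y_1<\dots<y_{2k}$ we have
$$\operatorname{Pf}\big(E(y_i,y_j)\big)=\prod_{j=1}^kE(y_{2j-1},y_{2j}).\tag{2.8}$$
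Indeed, $E(y_1,y_j)=E(y_1,y_2)E(y_2,y_j)$ for $j\ge3$. Subtract $E(y_1,y_2)$ times the second row from the first, and do the same for the columns. Only the entry $E(y_1,y_2)$ remains in the first row, and (2.8) follows by induction.

Let $\mathbf t\in\mathcal S$ have no point in common with $\mathbf z$, and let $y_1<\dots<y_{d+l}$ be the merged list. The functions $v_{\mathbf t}$ and $\bar v$ differ exactly on the intervals $(y_{2j-1},y_{2j})$, up to endpoints. Therefore
$$e^{\int\psi v_{\mathbf t}}=e^{\int\psi\bar v}\prod_jE(y_{2j-1},y_{2j}).$$
Let $P(\mathbf t)$ be the Pfaffian of $E$ on the list $(t_1,\dots,t_d,z_1,\dots,z_l)$. The inversions of this list are the pairs with $z_k<t_j$, so the sorting permutation has sign $\prod_j\bar v(t_j)$. By (2.8),
$$Z[\psi]=2^de^{\int\psi\bar v}\,\Big|\int_{\mathcal S}\det(\bar c(t_1),\dots,\bar c(t_d))\,P(\mathbf t)\,d\mathbf t\Big|.$$

Since $P$ is antisymmetric in $\mathbf t$, the last integral equals $\int_{J^d}\prod_j\bar c^{\,j}(t_j)P(\mathbf t)\,d\mathbf t$, where $\bar c^{\,j}$ is the $j$-th component of $\bar c$. In each term of the expansion of $P$, each $t_j$ occurs in exactly one factor. Integration thus replaces $E(t_j,t_k)$ by $(M_{11})_{jk}$ and $E(t_j,z_k)$ by $(M_{12})_{jk}$. The result is $\operatorname{Pf}M$, which proves the first formula. In particular $M$ is invertible.

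For $s<r<t$ we have $E(s,t)=E(s,r)E(r,t)$. Hence the derivative of $M$ with respect to $\psi$ in the direction $\phi$ is
$$M'=-2\int_J\phi\,\bar v\,\big(W^+(W^-)^\top-W^-(W^+)^\top\big)\,dr .$$
The derivative of $\ln Z$ is $\int\phi\bar v+\frac12\operatorname{tr}(M^{-1}M')$. As $M^{-1}$ is skew-symmetric, the second formula follows.

For $\psi=\xi^\top c$, take as reference points the sign changes of $\psi$. Add $a$ if $\psi$ starts negative, and add $b$ if the parity requires it. Then $l\le d+1$, and $l\le d$ by parity. With $\mu=\|\psi\|_{L^1}=\max_K\xi^\top y$, (2.4) gives
$$2^d\sqrt{\det M}=\int_Ke^{\xi^\top y-\mu}\,dy\le\operatorname{vol}K.$$
Let $\bar y$ attain the maximum, and let $\theta=1/(1+\mu)$. On $(1-\theta)\bar y+\theta K\subset K$ the exponent has mean $-\theta\mu\ge-1$. Jensen's inequality gives the lower bound. □

**Remark 2.1.** With $\bar v=\operatorname{sign}\psi$, both equations in (2.5) are stable in their direction of integration. By (2.7) the determinant decays at most polynomially as $\psi$ grows, although (2.3) contains exponentially large terms. The gradient and Hessian of $\ln Z[\xi^\top c]$ are obtained by differentiating (2.5) and (2.6) with $\mathbf z$ fixed. This takes linear differential equations with $O(d^3)$ unknowns and $O(d^4)$ one-dimensional integrals.

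We return to (P). Partition $[0,\tau]$ into $k$ intervals $J$ with $\omega|J|<\pi$, and put
$$N=k(n_1+\dots+n_m).$$
Unless stated otherwise we use $\bar k=\lfloor\omega T/\pi\rfloor+1$ equal intervals, so that $N\le mn(1+\omega T/\pi)$.

Each pair $(i,J)$ is called a block and has its body $K$. Let $\mathcal K(\tau)\subset\mathbb R^N$ be the product of these bodies. Then $R(\tau)=L\mathcal K(\tau)$, where $L$ is assembled from the $L_i$ and is surjective. Define
$$f_\tau(q)=\sum_{(i,J)}\ln Z[q^\top g_i|_J]=\ln\int_{\mathcal K(\tau)}e^{q^\top Ly}\,dy .$$
Let $u(q)$ be the control which equals $\Sigma(q^\top g_i|_J)$ on the block $(i,J)$. We drop the index $\tau$ when it is fixed, and write
$$H(q)=\nabla^2f(q),\qquad \|\Delta\|_q^2=\Delta^\top H(q)\Delta,\qquad \|y\|_q^*=(y^\top H(q)^{-1}y)^{1/2}.$$

We use two known facts on log-concave distributions. A centered log-concave real variable $W$ satisfies $|\mathbb EW^3|\le2(\mathbb EW^2)^{3/2}$ [BE, Lemma 2]. For a log-concave density proportional to $e^{-V}$ on $\mathbb R^N$, one has $\operatorname{Var}V\le N$. The latter is due to Nguyen and to Wang, see [Ch, Theorem 3].

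**Proposition 2.1.** *The function $f$ is smooth and even, $H(q)$ is positive definite, and*

*(a) $\nabla f(q)=\sum_i\int_0^\tau g_iu_i(q)\,dt$;*

*(b) $f$ is self-concordant, that is, $|f'''(q)[\Delta,\Delta,\Delta]|\le2\|\Delta\|_q^3$;*

*(c) $\|q\|_q^2\le N$ and $h(q)\le q^\top\nabla f(q)+N$;*

*(d) $|u_i'(q)\Delta|\le(1-u_i(q)^2)^{1/2}\,\|\Delta\|_q$ pointwise in time.*

*Proof.* Draw the switching times of the blocks independently according to Definition 2.1. This gives a random bang-bang control $U$ with mean $u(q)$. Put $Y=\sum_i\int g_iU_i$. By Lemma 2.2, $Y=Ly$, where $y$ has density proportional to $e^{q^\top Ly}$ on $\mathcal K$.

The first three derivatives of $f$ are the mean, the covariance and the third central moment of $Y$. This gives (a) and $H>0$. Linear images of log-concave distributions are log-concave, so the two quoted facts give (b) and $\|q\|_q^2\le N$.

The function $s\mapsto q^\top\nabla f(sq)$ tends to $h(q)$ as $s\to\infty$, and its derivative is $s^{-2}\|sq\|_{sq}^2\le Ns^{-2}$. Integration over $[1,\infty)$ completes (c). Finally, $u_i'(q)\Delta=\operatorname{Cov}(U_i,\Delta^\top Y)$ and $\operatorname{Var}U_i=1-u_i^2$, which gives (d). □

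The regularized optimality system which replaces (2.2) is
$$\nabla f_\tau(q)=x_0 .\tag{2.9}$$
It says that $q$ minimizes $\Phi_\tau(q)=f_\tau(q)-q^\top x_0$. For $\tau>\tau^*$ this strictly convex function has the recession function $h_\tau(q)-q^\top x_0$, which is positive for $q\neq0$. So (2.9) has exactly one solution. Its control, denoted by $u^\tau$, is admissible and steers $x_0$ to $0$ in time $\tau$.

**Example 2.1.** The harmonic oscillator treated in [IK, section 4] has $n=2$, $m=1$, $\omega=1$ and $\tau^*<11$. For $T=11$ we get $\bar k=4$ and $N=8$. With $c(t)=(\cos t,\sin t)^\top$ and no reference points, (2.6) becomes
$$Z[\psi]=4e^{\int_J\psi}\iint_{s<t}\sin(t-s)\,e^{-2\int_s^t\psi}\,ds\,dt .$$

# 3 Newton continuation

We describe two algorithms, one for a fixed and one for a decreasing horizon, and then combine them. A *Newton step* consists of evaluating $\nabla f$ and $H$ exactly by Theorem 2.1 and solving one linear system of order at most $n+1$.

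For a fixed horizon $\tau\le T$ and $y\neq0$, let $\gamma=\max_{q\ne0}q^\top y/h(q)$. This is the least amplitude $\|u\|_\infty$ of a control with $\sum_i\int g_iu_i=y$. The choice $y=x_0-e^{-\tau A}x_1$ covers an arbitrary target $x_1$. Newton's equations for minimizing $f$ on a hyperplane $q^\top y=\text{const}$ are
$$H(q)\Delta-\lambda y=-\nabla f(q),\qquad y^\top\Delta=0.\tag{3.1}$$

**Algorithm 1** (tolerance $\eta\in(0,1]$).

1. Set $q=H(0)^{-1}y/(10\|y\|_0^*)$ and take one Newton step $q\leftarrow q+\Delta$.
2. Repeat $\lceil11\sqrt N\ln(80N/\eta)\rceil$ times: multiply $q$ by $1+1/(10\sqrt N)$ and take one Newton step.
3. Take $\lceil\frac14\ln(1/\eta)\rceil$ further Newton steps. Solve (3.1) once more, and return $q$ and $\hat u=(u(q)+u'(q)\Delta)/\lambda$.

For the second algorithm, let $a$ and $\tau_0$ satisfy
$$0\le a\le\tau^*,\qquad \tau^*+\delta\le\tau_0\le T,\qquad\omega(\tau_0-a)<\pi.\tag{3.2}$$
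If $A$ has real spectrum, one can take $a=0$ and $\tau_0=T$. We use a fixed partition of $[0,a]$, followed by the interval $[a,\tau]$, and $N$ refers to this partition. The *decrement* of a function at $q$ is the norm $\rho=\|\Delta\|_q$ of its Newton increment.

**Algorithm 2.**

1. Starting at $q=0$, apply damped steps $q\leftarrow q+\Delta/(1+\rho)$ to $\Phi_{\tau_0}$ until $\rho\le1/10$. Call the result $q_0$.
2. Given $(\tau_k,q_k)$, find $\tau_{k+1}\in(a,\tau_k)$ by a scalar search such that
$$\tfrac1{400}\le f_{\tau_k}(q_k)-f_{\tau_{k+1}}(q_k)\le\tfrac1{200}.\tag{3.3}$$
Obtain $q_{k+1}$ from $q_k$ by one full Newton step for $\Phi_{\tau_{k+1}}$, and repeat.

We recall what is needed about a self-concordant function $\varphi$ with positive definite Hessian $H$ on $\mathbb R^n$ or on an affine subspace [Nes, Theorems 4.1.6, 4.1.8, 4.1.11–4.1.14].

**(S1)** If $r=\|\Delta\|_q<1$, then $(1-r)^2H(q)\le H(q+\Delta)\le(1-r)^{-2}H(q)$ and
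$$\varphi(q+\Delta)\le\varphi(q)+\nabla\varphi(q)^\top\Delta-r-\ln(1-r).$$

**(S2)** If the decrement at $q$ is $\rho<1$, then $\varphi$ has a minimizer $q^*$, and $\|q^*-q\|_q\le\rho/(1-\rho)$. After a full Newton step the decrement is at most $\rho^2/(1-\rho)^2$.

**(S3)** A damped step lowers $\varphi$ by at least $\rho-\ln(1+\rho)$.

**Theorem 3.1.** *Let $(A,B)$ be controllable. Algorithm 1 uses at most $13\sqrt N\ln(80N/\eta)$ Newton steps. Its output satisfies $\sum_i\int_0^\tau g_i\hat u_i\,dt=y$ and*
$$\frac{q^\top y}{h(q)}\le\gamma\le\|\hat u\|_\infty\le(1+\eta)\frac{q^\top y}{h(q)}.$$

*Proof.* The number of linear systems solved is at most $11\sqrt N\ln(80N/\eta)+\frac14\ln(1/\eta)+5$, which is below the stated bound.

The decrement for (3.1) is $\rho(q)=\min_\lambda\|\nabla f(q)-\lambda y\|_q^*$. If $\|q'-q\|_q\le r<1$, integration of (S1) gives $\|\nabla f(q')-\nabla f(q)\|_q^*\le r/(1-r)$. Hence
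$$\rho(q')\le\frac1{1-r}\Big(\rho(q)+\frac r{1-r}\Big).$$
For $\rho(q)\le1/10$ and $r=1/10$ this is less than $0.235$, and by (S2) one Newton step restores $\rho\le1/10$.

This applies to the initial move from $0$, where $\rho(0)=0$. By Proposition 2.1(c) it also applies to each multiplication in step 2. In step 3 each Newton step divides $\rho$ by at least $8$, so that finally $\rho^2\le\eta$.

At $q=0$ the variable $Y$ is centered and lies in $R(\tau)$. Thus $\|\cdot\|_0\le h$, and so $\|y\|_0^*\ge\gamma$. The product $q^\top y$ equals $\|y\|_0^*/10$ after step 1 and is not changed by Newton steps. Since $\ln(1+1/(10\sqrt N))\ge1/(11\sqrt N)$, at the end $q^\top y\ge8N\gamma/\eta$. Therefore $h(q)\ge8N/\eta$. By (3.1) and Proposition 2.1(c),
$$\lambda\,q^\top y=q^\top\nabla f(q)+q^\top H(q)\Delta\ge h(q)-N-\sqrt N\rho\ge(1-\eta/4)\,h(q).$$

By Proposition 2.1(a) and its derivative, $\sum_i\int g_i\hat u_i=(\nabla f+H\Delta)/\lambda=y$. By (d),
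$$\lambda|\hat u_i|\le|u_i|+\rho(1-u_i^2)^{1/2}\le(1+\rho^2)^{1/2}\le1+\eta/2 .$$
The claim follows from $(1+\eta/2)/(1-\eta/4)\le1+\eta$. □

To pass from amplitudes to times we use the Turán–Nazarov inequality [Na, Theorem I]. There is an absolute constant $C_0\ge2$ such that
$$\max_{[0,T]}|\psi|\le e^{\alpha T}\Big(\frac{C_0T}{|F|}\Big)^{n-1}\max_F|\psi|\tag{3.4}$$
for every closed set $F\subset[0,T]$ of positive measure and every $\psi=\sum_{j=1}^na_je^{\lambda_jt}$ with $|\operatorname{Re}\lambda_j|\le\alpha$. Approximation of $A$ by diagonalizable matrices extends (3.4) to all $\psi=q^\top g_i$. We put
$$\Gamma=\alpha T+n\ln(2C_0T/\delta).$$

**Theorem 3.2.** *Assume (H) and (3.2). Then Algorithm 2 is well defined, $\tau_k>\tau^*$ for all $k$, and the decrement of $\Phi_{\tau_k}$ at $q_k$ is at most $1/10$. After at most $800N\Gamma+1$ Newton steps, the damped ones included, $\tau_k<\tau^*+\delta$. Moreover*
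$$\|u^{\tau_{k+1}}-u^{\tau_k}\|_{L^\infty(0,\tau_{k+1})}\le\tfrac12 .\tag{3.5}$$

The proof rests on two lemmas.

**Lemma 3.1.** *Assume (H), and let $\eta=e^{-\Gamma}$ and $\tau^*+\delta\le\tau\le T$. Then $x_0\in(1-\eta)R(\tau)$. If also (3.2) holds and $\tau\le\tau_0$, then*
$$\Phi_\tau(q)\ge\Phi_{\tau_0}(0)-2N\Gamma\quad\text{for all }q.$$

*Proof.* Let $\psi=q^\top g_i$, and let $I\subset[0,T]$ be an interval of length $\delta$. The set $F=\{t\in I:|\psi|\le2\|\psi\|_{L^1(I)}/\delta\}$ has measure at least $\delta/2$. So (3.4) gives
$$\|\psi\|_{L^1(I)}\ge\eta\,\|\psi\|_{L^1(0,T)}.\tag{3.6}$$
With $I=[\tau^*,\tau^*+\delta]$ we obtain $h_{\tau^*}\le(1-\eta)h_\tau$, which is the first claim.

Write $x_0=Ly_0$ with $y_0\in(1-\eta)\mathcal K(\tau)$. Then $y_0+\eta\mathcal K(\tau)\subset\mathcal K(\tau)$, and by Jensen's inequality and symmetry
$$\Phi_\tau(q)=\ln\int_{\mathcal K(\tau)}e^{q^\top L(y-y_0)}dy\ge\ln\operatorname{vol}\mathcal K(\tau)-N\Gamma .$$
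The support function of a block is $\xi\mapsto\int_J|\xi^\top c_i|$, and every $\xi^\top c_i$ is of the form $q^\top g_i$. As $\tau-a\ge\delta$, (3.6) gives $\mathcal K(\tau)\supset\eta\mathcal K(\tau_0)$. Since $\Phi_{\tau_0}(0)=\ln\operatorname{vol}\mathcal K(\tau_0)$, the second claim follows. □

**Lemma 3.2.** *Let $a<\tau'<\tau\le\tau_0$ and $f_\tau(q)-f_{\tau'}(q)\le1/200$. If the decrement of $\Phi_\tau$ at $q$ is at most $1/10$, then that of $\Phi_{\tau'}$ at $q$ is at most $0.23$. The controls $u(q)$ for the two horizons differ by at most $0.02$ on $(0,\tau')$.*

*Proof.* Let $y$ have density proportional to $e^{q^\top Ly}$ on $\mathcal K(\tau)$, and let $Y=Ly$. Since $\mathcal K(\tau')\subset\mathcal K(\tau)$, the distribution for $\tau'$ arises by conditioning on $\mathcal E=\{y\in\mathcal K(\tau')\}$. The complement of $\mathcal E$ has probability $\kappa=1-e^{f_{\tau'}(q)-f_\tau(q)}\le1/200$.

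Let $\|\Delta\|_q=1$ in the norm for $\tau$, and put $W=\Delta^\top(Y-\mathbb EY)$. By (S1), $\mathbb Ee^{\pm W/2}\le2e^{-1/2}$. Hence
$$1+\tfrac18+\tfrac1{384}\mathbb EW^4\le\mathbb E\cosh(W/2)\le2e^{-1/2},$$
so $\mathbb EW^4\le36$. The Cauchy–Schwarz inequality on the complement of $\mathcal E$ now gives
$$|\mathbb E(W\mid\mathcal E)|\le\frac{\sqrt\kappa}{1-\kappa}\le0.072,\qquad \operatorname{Var}(W\mid\mathcal E)\ge1-6\sqrt\kappa-0.072^2\ge\tfrac9{16}.$$
Thus the gradient moves by at most $0.072$ in the old dual norm, and the dual norm grows by a factor of at most $4/3$. The new decrement is at most $\frac43\cdot0.172<0.23$.

The controls differ only on the blocks with interval $[a,\tau]$. Fix one of them, with switching function $\psi$ and with values $Z$ and $Z'$ of (2.3) for $\tau$ and $\tau'$. Put $\mu=\int_{\tau'}^\tau|\psi|$. By (2.3), the law of $\mathbf t$ for $\tau'$ is the law for $\tau$ conditioned on $t_d<\tau'$, and this event has probability at least $e^{-\mu}Z'/Z$.

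The body for $\tau$ contains the body for $\tau'$ translated by $\int_{\tau'}^\tau c\operatorname{sign}\psi$. So $Z\ge e^\mu Z'$ by (2.4). The probability is therefore at least $(Z'/Z)^2\ge e^{-1/100}$, and conditioning changes $\mathbb Ev_{\mathbf t}(s)$ by at most $2/100$. □

*Proof of Theorem 3.2.* By (S3), each damped step lowers $\Phi_{\tau_0}$ by at least $0.1-\ln1.1>1/400$. So step 1 terminates by Lemma 3.1.

The function $\tau\mapsto f_\tau(q_k)$ is continuous and increasing, and tends to $-\infty$ as $\tau\downarrow a$. Hence (3.3) can be met. By Lemma 3.2 and (S2), $\Phi_{\tau_{k+1}}$ has a minimizer. Since $\nabla f_{\tau_{k+1}}$ is an open map into $R(\tau_{k+1})$, it follows that $x_0\in\operatorname{int}R(\tau_{k+1})$, that is, $\tau_{k+1}>\tau^*$. The full Newton step reduces the decrement to at most $(0.23/0.77)^2<1/10$, and by (S1) it does not increase $\Phi_{\tau_{k+1}}$.

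Thus every step of either kind lowers the current value of $\Phi$ by at least $1/400$. By Lemma 3.1, at most $800N\Gamma$ steps can end at a horizon $\ge\tau^*+\delta$.

By Proposition 2.1(d) and (S1), $\|u(q+\Delta)-u(q)\|_\infty\le-\ln(1-\|\Delta\|_q)$ whenever $\|\Delta\|_q<1$. By (S2), the solutions of (2.9) for $\tau_k$ and $\tau_{k+1}$ lie within $1/9$ and $0.3$ of $q_k$ in the respective norms. With Lemma 3.2, the left side of (3.5) is at most $\ln\frac98+0.02+\ln\frac{10}7<\frac12$. □

We can now drop condition (3.2) and state the main result. Here $N=\bar k(n_1+\dots+n_m)$.

**Theorem 3.3.** *Assume only (H). An admissible control $u$ which steers $x_0$ exactly to $0$ in a time $\tau\le\tau^*+2\delta$ can be computed in either of the following ways:*

*(a) with at most $13\sqrt N\,(\Gamma+\ln 80N)\,(2+\log_2(T/\delta))$ Newton steps;*

*(b) with $O(N\Gamma)$ Newton steps and scalar searches (3.3), where the constant is absolute.*

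*If $m=1$ and $u^*$ is the optimal control, then in addition*
$$\|u-u^*\|_{L^1(0,\tau^*)}\le4C_0T\,\big(e^{\alpha T}\delta/T\big)^{1/n}.$$

*Proof.* Call a horizon accepted if Algorithm 1 with $y=x_0$ and $\eta=e^{-\Gamma}$ returns an admissible control. An accepted horizon is at least $\tau^*$. Every $\tau\in[\tau^*+\delta,T]$ is accepted, because $\|\hat u\|_\infty\le(1+\eta)(1-\eta)$ by Theorem 3.1 and Lemma 3.1.

Bisection of $[0,T]$ therefore maintains an interval $[\tau_-,\tau_+]$ with $\tau_-<\tau^*+\delta$ and $\tau_+$ accepted. After $\lceil\log_2(T/\delta)\rceil$ halvings, $\tau_+\le\tau^*+2\delta$. This proves (a).

Since $\bar k\le N$ and $\Gamma\ge1$, any $O(\ln2\bar k)$ runs of Algorithm 1 take $O(N\Gamma)$ steps. So (b) follows from (a) if $\delta>T/(4\bar k)$. Otherwise, stop the bisection when $\tau_+-\tau_-\le T/(4\bar k)$. Then
$$a=\max(0,\tau_--\delta),\qquad\tau_0=\min(T,\tau_++\delta)$$
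satisfy (3.2), and the partition needs at most $\bar k+1$ intervals. Algorithm 2 reaches some $\tau_k\in(\tau^*,\tau^*+\delta)$ in $O(N\Gamma)$ steps. The horizon $\min(T,\tau_k+\delta)$ is accepted, and one more run of Algorithm 1 proves (b).

Let $m=1$, and write $u^*=\operatorname{sign}\psi$ with $\psi=q^\top g_1$ and $\max_{[0,T]}|\psi|=1$. Both controls satisfy (2.1), each with its own horizon, so
$$\int_0^{\tau^*}|\psi|\,|u-u^*|\,dt=\int_{\tau^*}^\tau\psi u\,dt\le2\delta .$$
Suppose that $\mu=\|u-u^*\|_{L^1(0,\tau^*)}>0$, and let $F=\{t\in[0,\tau^*]:|\psi|\le4\delta/\mu\}$. The complement of $F$ contributes at most $\mu/2$ to $\mu$, hence $|F|\ge\mu/4$. Now (3.4) gives $1\le e^{\alpha T}(4C_0T/\mu)^n\delta/T$, which is the last claim. □

For parabolic systems the state dimension disappears from the count.

**Corollary 3.1.** *Let $A\le0$ be self-adjoint on a Hilbert space containing $x_0,b_1,\dots,b_m$. Let $r>0$, $D=T\sum_i\|b_i\|$ and $0<\delta\le D$. For each $\tau\le T$, after*
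$$O\big(\sqrt m\,\ln^2(2m(D+r)/\delta)\big)$$
*Newton steps one obtains either an admissible control with $\|x(\tau)\|\le r+\delta$, or a certificate that no admissible control achieves $\|x(\tau)\|\le r$. The constant is absolute. The vectors $e^{\tau A}x_0$ and $A^le^{sA}b_i$ used in the proof are regarded as given.*

*Proof.* Let $d=\lceil\log_2(8D/\delta)\rceil$. For $0\le j<d$, replace $e^{sA}b_i$ on $[2^{-j-1}\tau,2^{-j}\tau]$ by its Taylor polynomial of degree $d-1$ at the midpoint $s_j$. On $[0,2^{-d}\tau]$ replace it by zero. We have $\|A^le^{s_jA}\|\le l!\,s_j^{-l}$ and $|s-s_j|\le s_j/3$. So the input-to-state map $S$ and its approximation $\tilde S$ differ on admissible controls by at most $D(\frac32\,3^{-d}+2^{-d})\le\delta/4$.

The reachable set $\tilde R$ of $\tilde S$ is a sum of linear images of $md$ bodies $K$ belonging to the Chebyshev curve $(1,s,\dots,s^{d-1})$. Work in the span of the Taylor coefficients and $y=-e^{\tau A}x_0$; the case $y=0$ is trivial. Add the unit ball $\mathcal B$ of this space as a further factor of $\mathcal K$, with the map $r'I$, where $r'=r+\delta/4$. Its Laplace transform is a one-dimensional integral, and $N\le2md^2+1$.

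The proofs of Proposition 2.1 and Theorem 3.1 apply without change. For the ball, the bound (d) is used for the components of the random point along unit vectors, which lie in $[-1,1]$.

Run Algorithm 1 with $\eta=\delta/(2(D+r+\delta))$. If $q^\top y>h(q)$, then $y\notin\tilde R+r'\mathcal B$, and the radius $r$ cannot be achieved. Otherwise $y=\tilde S\hat u+r'\hat w$ with $\|\hat u\|_\infty,\|\hat w\|\le1+\eta$. Then $u=\hat u/(1+\eta)$ satisfies
$$\|Su-y\|\le\delta/4+\eta(D+\delta/4)+(1+\eta)r'\le r+\delta.\qquad\square$$

The target ball is invariant under the free flow, so the feasible horizons form an interval and bisection applies again. The bound is the same for all spatial discretizations which keep $A$ self-adjoint and nonpositive and keep $D$ bounded.

# 4 An example: the limits of pointwise regularization

Let $\sigma:\mathbb R\to[-1,1]$ be continuous, odd and nondecreasing, with $\sigma(s)\to1$ as $s\to\infty$. This covers the ramp and the arctangent compared in [IK], as well as the function arising from the logarithmic barrier. Consider (P) for the controllable system
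$$\dot x_1=x_2,\quad\dot x_2=u_2+u_3,\quad\dot x_3=x_4+u_2-u_3,\quad\dot x_4=u_1,\qquad x(0)=(2,0,1,0)^\top.\tag{4.1}$$
Put $\ell=\tau/2$ and $s=t-\ell$. With integrals over $[-\ell,\ell]$, the terminal condition is
$$\int u_1=\int(u_2+u_3)=0,\qquad\int s(u_2+u_3)=2,\qquad\int su_1+\int(u_3-u_2)=1.\tag{4.2}$$
It follows that $\tau^*=2$. The optimal control is unique, and each of its components switches once, at $t=1$.

For $\tau>2$, the solutions of (2.2) are the minimizers of the coercive convex function
$$G(q)=\sum_i\int\hat\sigma(q^\top g_i)-q^\top x_0,\qquad\hat\sigma(s)=\int_0^s\sigma .$$
Two solutions satisfy $\sum_i\int(\psi_i-\tilde\psi_i)(\sigma(\psi_i)-\sigma(\tilde\psi_i))=0$, so they give the same control. We denote it by $u_\sigma^\tau$.

**Theorem 4.1.** *For (4.1) and every such $\sigma$ there are $\tau_\sigma>2$ and $c>0$ with the following property. Let $\tau_\sigma\ge\tau_0>\dots>\tau_K>2$ with $\tau_K\le2+\delta$, and suppose that*
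$$\|u_\sigma^{\tau_{k+1}}-u_\sigma^{\tau_k}\|_{L^\infty(0,2)}\le1\quad\text{for all }k<K.\tag{4.3}$$
*Then $K\ge c\,\delta^{-1/4}-c'$, where $c'$ depends only on $\sigma$ and $\tau_0$. If $\liminf_{s\to\infty}s(1-\sigma(s))>0$, as for the arctangent and the logarithmic barrier, then $K\ge c\,\delta^{-1/2}-c'$.*

*Proof.* By (4.2) the switching functions have the form
$$\psi_1=\beta s+a_1,\qquad\psi_2=\kappa s-\beta+a_2,\qquad\psi_3=\kappa s+\beta+a_2,$$
and $q^\top x_0=2\kappa+\beta$. The convex function $G$ is invariant under $(a_1,a_2)\mapsto-(a_1,a_2)$, so we may take $a_1=a_2=0$. Then $u_3(s)=-u_2(-s)$ and $\int su_2=1$, which forces $\kappa>0$. Thus $u_2=\sigma(\kappa(s-z))$ with $z=\beta/\kappa$.

Let $e=\ell^2-1$, and take $\tau_\sigma$ so small that $e\le1/200$. In $\int(|s|-su_2)=e$ the integrand is nonnegative, and it is at least $|s|$ between $0$ and $z$. Hence $|z|\le\sqrt{2e}\le1/10$. As $\sigma$ is odd,
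$$\Big|\int(u_3-u_2)\Big|=2\Big|\int u_2\Big|\le4|z|.$$
By (4.2), $\int su_1>0$, and therefore $\beta>0$ and $z>0$.

The zero of $\psi_2$ lies at $t=1+\zeta$, where $\zeta=\ell-1+z$. From $e\le3(\ell-1)$ we obtain
$$\tfrac12(\tau-2)\le\zeta\le2\sqrt{\tau-2}.\tag{4.4}$$
The last equation in (4.2) gives
$$\int_{-\ell}^\ell|s|\,\big(1-\sigma(\beta|s|)\big)\,ds\le e+4z\le4\zeta<\tfrac12 .\tag{4.5}$$

Choose $s_0>0$ with $\sigma(s_0)\le1/2$. The integral in (4.5) is at least $\frac12\min(1,s_0/\beta)^2$, so $1/\beta\le\sqrt{8\zeta}/s_0$. It is also at least $1-\sigma(\beta)$. Since $\beta\to\infty$ as $\tau\downarrow2$, the additional hypothesis gives $1/\beta=O(\zeta)$. Let $\nu=1/2$ in the general case and $\nu=1$ under that hypothesis.

Choose $s_1$ with $\sigma(s_1)>1/2$. Since $s_1/\kappa=s_1z/\beta$ and $z\le\zeta$, there is a constant $C$, depending only on $\sigma$, such that
$$u_2<-\tfrac12\ \text{ for }t\le1+\zeta-C\zeta^{1+\nu},\qquad u_2>\tfrac12\ \text{ for }t\ge1+\zeta+C\zeta^{1+\nu}.$$
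By (4.3), the transition intervals of consecutive controls must intersect. Writing $\zeta_k$ for the value at $\tau_k$, we conclude that $\zeta_{k+1}\ge\zeta_k(1-2C\zeta_k^\nu)$.

Decrease $\tau_\sigma$ so that $2C\zeta^\nu\le1/2$ for all $\tau\le\tau_\sigma$. Then
$$\zeta_{k+1}^{-\nu}\le\zeta_k^{-\nu}(1+4C\zeta_k^\nu)=\zeta_k^{-\nu}+4C .$$
Summation and (4.4) give $4CK\ge(2\sqrt\delta)^{-\nu}-((\tau_0-2)/2)^{-\nu}$. □

For the ramp one can take $s_1=1$. The proof then gives the same bound if (4.3) is replaced by the requirement that the inactive sets of $u_2$ at consecutive horizons intersect.

System (4.1) has $\alpha=\omega=0$, $n=4$ and $N=6$. By Theorem 3.2 with $a=0$ and $T=\tau_0$, the nonlocal regularization passes from $\tau_0$ to a horizon below $2+\delta$ in $O(\ln(1/\delta))$ steps. Each of them takes one Newton iteration, and consecutive controls satisfy (3.5), which is stronger than (4.3).
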